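# Sharp sample sizes for detecting a dependence outlier in stationary data with shuffled features

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based methods for high-dimensional data can separate an outlier whose features differ in mean or variance. We ask how many observations are needed when only the dependence among the features differs. The $n$ observations are stationary sequences of length $p$, one of them is an outlier, and the order of the features is unknown. We assume that the non-outlier sequence is not an interleaving of independent sequences, and we find two sharp thresholds.

The first, $\kappa^*\log p$, concerns detection by any method, for finite-state hidden Markov laws with full support. Above it, a polynomial-time procedure finds the outlier, provided that the outlier law has the symmetries of the non-outlier law. Below it, an outlier with the correct bivariate marginals is undetectable in total variation, provided that a fixed positive fraction of the features is deleted at random.

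The second, $(\log p)/R$, concerns separation by a non-vanishing margin, for real-valued $\rho$-mixing laws. Here $R$ is the mutual information between a feature and its past. Above it, a distance-of-distances statistic with suitable fixed parameters separates any given outlier law. Below it, an outlier with the correct marginal and finite information with its past can be turned into an exact non-outlier by changing $o(p)$ of its entries.

## 1 Introduction

Outlier detection with many features and few observations is a basic task in genomics and imaging. Much of its theory follows Hall et al. (2005) in assuming that the features form a mixing sequence in some order that the analyst need not know. The analyst then compares observations through quantities that ignore this order, such as distances and inner products.

Procedures of this kind include those of Ro et al. (2015) and Chung and Ahn (2021). Building on Terada (2013), Lee and Jeon (2025) compare the relations that two observations have with all the others. They prove that a difference in mean or variance produces a non-vanishing margin as $p\to\infty$, and they ask about other dissimilarities and other outlier mechanisms. Modified distances can respond to general differences between marginals (Sarkar and Ghosh, 2020; Zhu and Shao, 2021). Universal methods also exist for independent features (Li et al., 2014) and for dependent features in a known order (Ryabko, 2010). These results do not determine what can be detected when the marginals agree and the order is unknown.

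The closest work on unknown orders concerns recovering them. Logarithmic thresholds are known for database alignment (Cullina et al., 2018) and for hidden nearest-neighbor graphs with independent edge weights (Ding et al., 2019). The broken-sample problem asks whether two unmatched samples are dependent (Bai and Hsing, 2005; Gong et al., 2026). In our problem both hypotheses contain the same hidden order, and they differ in only one row. Detection turns out to be possible well before typical neighboring features can be recognized.

We make three contributions.

1. For hidden Markov data with full support, we determine the sample size $\kappa^*\log p$ at which detection becomes possible. The lower bound holds for all tests when the bivariate marginals agree and features are deleted at random at a fixed positive rate.
2. Under a symmetry condition, we attain this threshold with a statistic whose only tuning parameter is a maximal order.
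3. For stationary $\rho$-mixing data, we show that a margin against an outlier with the correct marginal, and finite information with its past, appears exactly at $(\log p)/R$.

All results concern one outlier and exclude interleaved non-outlier laws.

Section 2 defines the statistics and states the theorems. Section 3 gives the procedures, Section 4 evaluates the thresholds in examples, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Proposed statistics and theoretical properties

### 2.1 Proposed statistics

Let $P$ and $Q\ne P$ be laws of stationary real sequences. Draw $n$ independent rows of length $p$, with row $o$ from $Q$ and the others from $P$. Retain each column independently with a fixed probability $\eta\in(0,1]$. List the $p'$ retained columns in uniformly random order, and call the resulting matrix $\mathbf X$.

We write $\mathbb P_o$ for the law of $\mathbf X$, and $\mathbb P_0$ for its law when every row is drawn from $P$. Shuffling has no effect on a procedure that ignores the order of the features. For a tuple $T$ of distinct columns, $x_{i,T}$ is the word that row $i$ shows on $T$.

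**A scan statistic.** Suppose that the entries lie in a finite set $\mathcal A$. Fix a row $i$ and an order $r$. A *panel* consists of $2^{r+1}-3$ other rows: one row $j$, and a pair $(k_B,l_B)$ for each nonempty proper subset $B$ of $\{1,\dots,r\}$.

For words $u,v\in\mathcal A^r$, let $(u,v)^B$ be the pair obtained by exchanging their letters in $B$. Given words $u$ and $(u_B,v_B)_B$, all of length $r$, define

$$
h(T)=\big(\mathbf 1\{x_{i,T}=u\}-\mathbf 1\{x_{j,T}=u\}\big)\prod_B h_B(T),
$$

$$
h_B(T)=\mathbf 1\{(x_{k_B,T},x_{l_B,T})=(u_B,v_B)\}-\mathbf 1\{(x_{k_B,T},x_{l_B,T})=(u_B,v_B)^B\}.
$$

The first factor compares rows $i$ and $j$. For two non-outlier rows, $h_B$ has mean zero when the columns indexed by $B$ are independent of the rest of $T$. Tuples assembled from unrelated features therefore cancel.

Let $\mathcal T_V$ be the set of $r$-tuples on which the rows other than $i$ and the panel have empirical law $V$. Maximize

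$$
\frac{\big|\sum_{T\in\mathcal T_V}h(T)\big|}{\sqrt{1+|\mathcal T_V|}} \tag{1}
$$

over $r\le\bar r$, the words and $V$. Do this once with the panel formed by the rows following $i$ cyclically, and once with the rows preceding $i$. The smaller of the two maxima is $t_i^{\rm(S)}$.

**A margin statistic.** For real data, first apply a finite quantizer, taken from a fixed refining sequence that generates the Borel sets. For a partition $\mathcal Q$ of a finite set $S$ of features, put

$$
I(\mathcal Q)=\sum_{C\in\mathcal Q}H(X_C)-H(X_S),
$$

where $H$ is entropy. Given $\lambda>0$, call $S$ *cohesive* if $|S|\ge2$ and $\lambda I(\mathcal Q)>|\mathcal Q|-1$ for every partition with at least two parts. This is the criterion used in info-clustering (Chan et al., 2016). A set of columns is *empirically cohesive* if it is cohesive under the empirical law of the rows.

A *motif* is a connected hypergraph on $\{1,\dots,l\}$, with $l\le L$, together with two words $u,v$ of length $l$. An *occurrence* for the rows $(i,k)$ is a tuple $T$ that maps every edge to an empirically cohesive set and has $x_{i,T}=u$ and $x_{k,T}=v$.

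Give the occurrences weights in $[0,1]$, with total weight at most $K$ at each column. Maximize the total weight and divide by $p'$. This capped count is borrowed from Kasiviswanathan et al. (2013). Let $\mathbf f_{ik}$ be the vector of these counts over all motifs. Following Lee and Jeon (2025), set

$$
\delta_{ij}^2=\frac1{n-2}\sum_{k\ne i,j}\|\mathbf f_{ik}-\mathbf f_{jk}\|^2,
\qquad
t_i^{\rm(M)}=\Big\{\frac1n\sum_j(\delta_{ij}-\widetilde\delta_{\cdot j})^2\Big\}^{1/2},
$$

where $\widetilde\delta_{\cdot j}$ is the median of $\delta_{1j},\dots,\delta_{nj}$.

We call statistics $t_1,\dots,t_n$ *stable* if they are permuted along with the rows, and changing one column changes each of them by at most a constant times $1/p'$. One column changes a capped count by at most $K/p'$, so $t^{\rm(M)}$ is stable.

### 2.2 Theoretical properties

Throughout, $p\to\infty$ and $n/\log p\to\kappa\in(0,\infty)$. For a tuple $U$ of distinct integers, $P_U$ is the law under $P$ of the features at $U$. Let $\nu$ be the one-dimensional marginal of $P$, let $D$ denote relative entropy, and put

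$$
R=R(P)=I(X_0;X_{-1},X_{-2},\dots).
$$

We use the following conditions.

- **(C1)** $P$ and $Q$ are stationary and $\rho$-mixing. There is no $d\ge2$ for which the subsequences indexed by the residue classes modulo $d$ are independent under $P$.
- **(C2)** Each of $P$ and $Q$ is the law of a function of a stationary, irreducible, aperiodic finite Markov chain. Both take values in $\mathcal A$ and give every word positive probability.
- **(C3)** Whenever $P_U=P_{U'}$, also $Q_U=Q_{U'}$.

Condition (C3) holds for every $Q$ if the pair laws $P_{(0,d)}$, $d\neq0$, are distinct. It also holds if these laws determine $|d|$ and $Q$ is reversible.

A *layout* $\pi$ of size $r$ is a partition of $\{1,\dots,r\}$ into $|\pi|$ parts, together with an injection of each part into $\mathbb Z$. Let $P_\pi$ be the law on $\mathcal A^r$ under which the parts are independent and each has its law under $P$. For a tuple $U$ of size $r$, with $V$ ranging over laws on $\mathcal A^r$, define

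$$
\Phi(V)=\sup_\pi\{|\pi|-\kappa D(V\|P_\pi)\},
\qquad
e_U(\kappa)=\max_V\{2-2\kappa D(V\|P_U)-\Phi(V)\}.
$$

The expected number of translates of $U$ with empirical law $V$ is about $p^{1-\kappa D(V\|P_U)}$. The expected number of all tuples with that empirical law is about $p^{\Phi(V)}$. Thus $e_U$ is the exponent of a squared signal-to-noise ratio. The detection constant is

$$
\kappa^*=\inf\{\kappa>0:\ e_U(\kappa)>0\text{ for some }U\text{ with }Q_U\ne P_U\}.
$$

**Lemma 1.** *Assume (C1) and (C2).*

*(i) With the minimum taken over finitely supported probability vectors $w$ on layouts,*

$$
e_U(\kappa)=\min_w\Big\{2-\sum_\pi w_\pi|\pi|+\kappa\log\sum_{a}P_U(a)^2\prod_\pi P_\pi(a)^{-w_\pi}\Big\}. \tag{2}
$$

*(ii) We have $\kappa^*\le1/R$. If the one-dimensional marginals differ, or a pair that is dependent under $P$ has a different law under $Q$, then $\kappa^*=0$. If all bivariate marginals agree, then $\kappa^*>0$.*

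*(iii) For each $\kappa<1/R$ there is $r=r(P,\kappa)$ such that $\kappa^*\ge\kappa$ whenever $Q$ agrees with $P$ on all tuples of size at most $r$.*

Our main result is that this constant governs all tests.

**Theorem 1.** *Assume (C1) and (C2).*

*(i) Suppose that all bivariate marginals of $P$ and $Q$ agree, that $\eta<1$, and that $\kappa<\kappa^*$. Then $\|\mathbb P_o-\mathbb P_0\|_{\rm TV}\to0$.*

*(ii) Suppose that (C3) holds, that $\eta\in(0,1]$, and that $\kappa>\kappa^*$. For every sufficiently large fixed $\bar r$,*

$$
\mathbb P_o\Big\{t_o^{\rm(S)}>e^{\sqrt n}\ge\max_{i\ne o}t_i^{\rm(S)}\Big\}\to1,
\qquad
\mathbb P_0\Big\{\max_it_i^{\rm(S)}\le e^{\sqrt n}\Big\}\to1.
$$

**Remark 1 (Knowledge of the two laws).** Part (i) applies to tests that know $P$, $Q$ and the suspected row, and that have unlimited computing time. Under the conditions of both parts, these advantages do not lower the threshold. The threshold also does not depend on the deletion rate, which may be arbitrarily small.

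We next turn to separation by a margin. This result needs neither a finite alphabet nor deletion.

**Theorem 2.** *Assume (C1), and let $\eta\in(0,1]$.*

*(i) Suppose that $\kappa R<1$, that $Q$ has marginal $\nu$, and that $R(Q)<\infty$. Then $\mathbb P_o$ and $\mathbb P_0$ have a coupling under which the matrices differ only in row $o$, in an expected number $o(p)$ of entries. Consequently, for all stable statistics and every $c>0$,*

$$
\mathbb P_o\Big\{t_o-\max_{i\ne o}t_i\ge c\Big\}\to0.
$$

*(ii) Suppose that $\kappa R>1$. The quantizer, $\lambda$, $L$ and $K$ can be fixed, depending on $P$, $Q$ and $\kappa$, so that under $\mathbb P_o$,*

$$
t_o^{\rm(M)}-\max_{i\ne o}t_i^{\rm(M)}\to\gamma>0\quad\text{in probability.}
$$

*Under $\mathbb P_0$, $\max_it_i^{\rm(M)}\to0$ in probability.*

**Corollary 1.** *Let $P$ be a finite Markov chain with positive transition probabilities and $R>0$, and let $\eta<1$. If $\kappa R>1$, every stationary $\rho$-mixing outlier law $Q\ne P$ can be detected consistently. If $\kappa R<1$, some such law has $\|\mathbb P_o-\mathbb P_0\|_{\rm TV}\to0$.*

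**Remark 2 (Three regimes).** Under the conditions of both parts of Theorem 1, the outlier is invisible for $\kappa<\kappa^*$. For $\kappa^*<\kappa<1/R$ it can be identified, but it can erase the evidence by changing a vanishing fraction of its entries. For $\kappa>1/R$ it is separated by a margin. The margins of Lee and Jeon (2025) are zero in all three regimes, because the means and variances agree.

## 3 Proposed outlier detection procedure

### 3.1 Detection via scanning

**Algorithm 1.** *Input:* a finite-valued matrix $\mathbf X$ and an order $\bar r$.

1. For each row, each of its two panels and each $r\le\bar r$, group the $r$-tuples of columns by the empirical law of the remaining rows.
2. Compute (1) and the statistics $t_i^{\rm(S)}$.
3. Return $\{i:t_i^{\rm(S)}>e^{\sqrt n}\}$.

The running time is $p^{\bar r+o(1)}$. Under Theorem 1(ii), the power tends to one and the family-wise error rate tends to zero.

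### 3.2 Detection via a gap

**Algorithm 2.** *Input:* $\mathbf X$, a quantizer, $\lambda$, $L$, $K$ and a gap threshold $c$.

1. Find the empirically cohesive sets of size at most $L$.
2. Compute the capped counts by linear programming, and then the statistics $t_i^{\rm(M)}$.
3. Return the row with the largest statistic if it exceeds all the others by more than $c$. Otherwise return the empty set.

Under Theorem 2(ii), this polynomial-time procedure is consistent for $0<c<\gamma$. By stability, it remains consistent when a sufficiently small fixed fraction of the columns is changed arbitrarily.

## 4 Examples

### 4.1 Binary Markov features

Let $P$ be the symmetric chain on $\{-1,1\}$ with $\mathbb EX_0X_1=\phi\in(0,1)$. Let $Q$ be reversible and satisfy (C2). Suppose that it has the same bivariate marginals as $P$, but a different law on three consecutive features. Then (C3) holds, and

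$$
\kappa^*=\frac1{2\log(1+\phi^2)},
\qquad
\frac1R=\frac2{(1+\phi)\log(1+\phi)+(1-\phi)\log(1-\phi)}.
$$

For $\phi=0.7$ these constants are $1.25$ and $3.70$. Their ratio tends to $1/4$ as $\phi\to0$.

To verify the first formula, call its right side $\kappa_0$. Putting all the weight in (2) on the layout of singletons gives $e_U(\kappa)\le2-r+\kappa(r-1)\log(1+\phi^2)$. This is at most zero for $r\ge3$ and $\kappa\le\kappa_0$.

Conversely, take $U=(0,1,2)$ and $V\propto P_U^2$. The correlations under $V$ are at most $2\phi/(1+\phi^2)$. For any layout, $\log(P_\pi/\nu^3)$ is a sum of $3-|\pi|$ terms of the form $\log(1+\phi^dx_ax_b)$. By Jensen's inequality, each has $V$-mean at most

$$
\log\frac{1+3\phi^2}{1+\phi^2}<\frac1{\kappa_0}.
$$

For $\kappa$ near $\kappa_0$, the singletons therefore attain $\Phi(V)$, and $e_U(\kappa)\ge\kappa/\kappa_0-1$. This proves the formula.

Such outliers exist. Represent $P$ by blocks of geometric length, each carrying an independent random sign. Wherever exactly three consecutive blocks have length one, keep their signs pairwise independent and give their product mean $1/2$.

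### 4.2 Gaussian autoregressive features

Lee and Jeon (2025) simulate Gaussian non-outliers with correlations $0.7^{|j-k|}$. Here $R=-\frac12\log0.51$. By Theorem 2, a stable statistic can separate a standard white-noise outlier by a margin if $\kappa>1/R\approx2.97$, and none can if $\kappa<1/R$.

## 5 Conclusion

For stationary features in an unknown order, detecting a dependence outlier and separating it by a margin can require different sample sizes. Under the stated conditions, we determined both to first order and attained both in polynomial time.

The proof of Theorem 1(i) uses random deletion, and we do not know whether $\kappa^*$ remains the threshold at $\eta=1$. Without (C3), contributions from different tuples may cancel, and $\kappa^*$ is then proved only to be a lower bound. The procedures are designed to attain asymptotic limits, and we have not studied their performance in small samples.

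## Supplementary material

Constants $c,C$ do not depend on $p$. The *gaps* of a finite set of integers are the distances between its consecutive elements. We use the method of types: $n$ independent draws from a law $\mu$ on a fixed finite set have a given possible empirical law $V$ with probability $e^{-nD(V\|\mu)+O(\log n)}$.

### S.1 Cohesive sets

**Lemma 2.** *Assume (C1) and $\lambda R>1$. For every sufficiently fine quantizer there is $m$ with the following property. The graph $\mathcal G$ on $\mathbb Z$ that joins two integers lying in a common cohesive set of size at most $m$, under $P$, is connected and has finite degrees.*

*Moreover, every finite set lies in a finite set $S$ with $\lambda I(\mathcal Q)\ge|\mathcal Q|-1$ for all partitions $\mathcal Q$ of $S$.*

*Proof.* Mutual information is the increasing limit of its quantized versions. We may therefore quantize so that $\lambda R>1$ still holds, and we use $R$ for the quantized sequence. Put

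$$
J(S)=|S|H(X_0)-H(X_S),\qquad \psi(S)=\lambda J(S)-|S|+1.
$$

Then $\psi(S)-\sum_{C\in\mathcal Q}\psi(C)=\lambda I(\mathcal Q)-(|\mathcal Q|-1)$.

Among the partitions of $\{1,\dots,N\}$ that maximize $\sum_C\psi(C)$, one with the most parts consists of singletons and cohesive sets. Since $\psi(\{1,\dots,N\})/N\to\lambda R-1>0$, a cohesive set exists. It stays cohesive when the quantizer is refined. Let $d_1$ be the distance between two of its elements. By (C1), we can refine until the residue classes modulo $d$ are dependent for every divisor $d\ge2$ of $d_1$.

The differences within cohesive sets generate a group $d\mathbb Z$ with $d\mid d_1$. Suppose that $d\ge2$, and put $R_d=I(X_0;X_{-d},X_{-2d},\dots)\le R$. The chain rule gives $J(C)\le(|C|-1)R_d$ for every cohesive set $C$. The maximizing partitions then give $\lambda R-1\le\max(0,\lambda R_d-1)$, so $R_d=R$.

Each feature thus depends on its past only through its own residue class. Given $(X_j)_{j<-N}$, the classes are independent on $[-N,\infty)$. A mixing sequence has a trivial tail, so letting $N\to\infty$ makes the classes independent, a contradiction. Hence $d=1$, and the translates of finitely many cohesive sets connect $\mathbb Z$. Degrees are finite because, by mixing, a set of bounded size with a large gap is not cohesive.

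For the last claim, let $S$ be a finite connected union of cohesive sets containing the given set. Take a partition of $S$ that maximizes $\sum_C\psi(C)$. If one of the cohesive sets met several parts, merging those parts would increase the sum, because intersecting the parts with that set can only decrease $I$. The maximizer is therefore $\{S\}$. ∎

### S.2 Proof of Lemma 1

Under (C2) there are $\theta<1$ and $c>0$ such that

$$
\Big|\frac{P_{U_1\cup U_2}}{P_{U_1}\otimes P_{U_2}}-1\Big|\le C\theta^d
\quad\text{if }\min U_2-\max U_1\ge d\ge1,
\qquad P_U\ge c^{|U|}. \tag{S.1}
$$

The first bound is geometric ergodicity. The second holds because the nonzero entries of all powers of the hidden transition matrix are bounded away from zero. Both bounds also hold for $Q$.

**Part (i).** Choose $d_0$ with $\kappa\log(1+C\theta^{d_0})<1$. Splitting a part of a layout at a gap larger than $d_0$ increases $|\pi|-\kappa D(V\|P_\pi)$. Thus $\Phi$ is a maximum over the *narrow* layouts, whose parts have no such gap. Up to translations there are finitely many of each size, so $\Phi$ is continuous.

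Write this maximum as a maximum over mixtures $w$. The objective in $e_U$ becomes

$$
2-\sum_\pi w_\pi|\pi|+\kappa\Big\{H(V)+\mathbb E_V\log\Big(P_U^2\prod_\pi P_\pi^{-w_\pi}\Big)\Big\}.
$$

It is concave in $V$ and affine in $w$. The minimax theorem and the Gibbs variational formula give (2), with the minimum attained on narrow layouts. Every other $w$ gives an upper bound on $e_U$.

The logarithm in (2) is nonnegative by the Cauchy–Schwarz and Hölder inequalities. Hence $e_U$ is concave and nondecreasing in $\kappa$.

**Part (ii).** Let $\kappa R>1$. Apply Lemma 2 with $\lambda=\kappa$ to a set on which $P$ and $Q$ disagree, and let $U$ enumerate the resulting set $S$. If $\mathcal Q$ is the partition underlying $\pi$, then $D(P_U\|P_\pi)\ge I(\mathcal Q)$. So $\Phi(P_U)\le1$ and $e_U(\kappa)\ge1$. This proves $\kappa^*\le1/R$.

If $U$ is a singleton or a dependent pair, then $V=P_U$ gives $e_U(\kappa)>0$ for all $\kappa>0$. The layout of singletons gives $e_U(\kappa)\le2-r+C\kappa r$, which is negative for all $r\ge3$ when $\kappa$ is small.

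**Part (iii).** We show that, if $\kappa R<1$, there are $s,\delta\in(0,1)$ such that

$$
\kappa\log\sum_aP_U(a)^{1+s}\nu^r(a)^{-s}\le s(1-\delta)(r-1)
\quad\text{for every }U\text{ of size }r. \tag{S.2}
$$

The sum is $\mathbb E_Pe^{s\Lambda_U}$, where $\Lambda_U=\log(P_U/\nu^r)$. We have $|\Lambda_U|\le Cr$ and $\mathbb E_P\Lambda_U\le(r-1)R$. Put $s=\varepsilon/N$. For $r\le N$, Hoeffding's lemma gives

$$
\log\mathbb E_Pe^{s\Lambda_U}\le s(r-1)(R+C\varepsilon).
$$

For a longer tuple, go through its elements in increasing order, alternately keeping $N$ and dropping $d$. Choose $d$ so that the mixing error in (S.1) is at most $\varepsilon^2$. There are at most $(r-1)/N$ dropped groups. Each adds at most $Cd$ to $\Lambda_U$, and treating its two sides as independent adds at most $2\varepsilon^2$ to the logarithm of the sum. The total addition is at most $s(r-1)(Cd/N+2\varepsilon)$. Taking $\varepsilon$ small and then $N$ large proves (S.2).

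In (2), put weight $s$ on the singletons and weight $1-s$ on the one-part layout $U$. This gives

$$
e_U(\kappa)\le1-s\delta(r-1), \tag{S.3}
$$

which proves part (iii). ∎

### S.3 Proof of Theorem 1(i)

We cut the data into independent segments by Doeblin's splitting, and replace them one at a time by Lindeberg's method. Isolated short segments supply the noise that hides each replacement. Matching low-order terms also underlies the lower bounds of Valiant (2011) for symmetric testing.

**Step 1: a uniform exponent.** Since $\kappa<\kappa^*\le1/R$, the bounds (S.2) and (S.3) hold. We claim that

$$
\bar e:=\sup\{e_U(\kappa):Q_U\ne P_U\}<0. \tag{S.4}
$$

All these tuples have size $r\ge3$, and (S.3) handles large $r$.

Suppose that $P_U\le e^{\varepsilon}P_{U_1}\otimes P_{U_2}$ for some division of $U$ into two nonempty parts. In (2), put weight $s$ on the singletons and weight $1-s$ on this two-part layout. Applying (S.2) to each part gives

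$$
e_U(\kappa)\le2\kappa\varepsilon-s\delta(r-2).
$$

This handles all tuples with a sufficiently large gap, and all tuples whose law factorizes.

Up to translation, finitely many tuples remain. For each of them, taking $V=P_U$ shows that $e_U$ is positive at large arguments. It is also concave, nondecreasing, and at most zero below $\kappa^*$. It is therefore negative at $\kappa$. This proves (S.4).

Fix $r_0=\lceil4/(s\delta)\rceil$ and $b=r_0d_0$.

**Step 2: independent segments.** Let $\mathbf K$ be the transition kernel of the $n$ hidden chains together. Let $\boldsymbol\Pi$ be the kernel that draws a fresh stationary state. For some $g=O(\log n)$, under either hypothesis,

$$
\tfrac34\boldsymbol\Pi\le\mathbf K^g\le\tfrac54\boldsymbol\Pi\quad\text{entrywise}.
$$

Divide the original positions into frames. Each frame consists of a buffer of length $g$, a core of length $b$, and a second buffer of length $g$. When both buffers of a frame are entirely deleted, toss a fair coin for each. Cross that buffer with $\boldsymbol\Pi$ on heads and with $2\mathbf K^g-\boldsymbol\Pi$ on tails. This leaves the law of the data unchanged.

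Heads cut the sequence into independent segments. Call a frame with two heads a *slot*. Frames are slots independently, with probability $(1-\eta)^{2g}/4\ge(\log p)^{-C}$. With probability tending to one, there are $p^{1-o(1)}$ slots and every segment has length at most $\ell=(\log p)^{C'}$.

Condition on the coins and on the deletions outside the cores of slots, and assume this event. The conditioning variables have the same law under both hypotheses.

Let $U$ be a set of $r$ retained positions in one segment. Consider two consecutive elements at distance $d$, separated by $j\ge1$ buffers with tails. The hidden kernel between them is

$$
(1-2^j)\boldsymbol\Pi+2^j\mathbf K^d.
$$

It is a product of kernels that preserve the stationary law, one of which is at most $\frac32\boldsymbol\Pi$. Hence it is at most $\frac32\boldsymbol\Pi\le2\mathbf K^d$. Two facts follow.

- **(a)** By (S.1), the law of the columns at $U$ is at most $C^rP_U^{\otimes n}$ under either hypothesis.
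- **(b)** If $Q_U=P_U$, this law is the same under both hypotheses. Indeed, it is a linear combination of laws in which $U$ is cut into independent runs, and the coefficients do not depend on the hypothesis.

**Step 3: smoothing by the slots.** We write unions of multisets as sums.

**Lemma 3.** *Let $\xi=\xi_0+\zeta_1+\dots+\zeta_M$ be a sum of independent finite multisets. Suppose that the $\zeta_j$ have a common discrete law $\mu$ with $\mu(\emptyset)\ge c_0>0$. For $|F|\le1$, put*

$$
\Delta(y_1,\dots,y_k)=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}\,\mathbb EF\Big(\xi+\sum_{j\in J}y_j\Big).
$$

*Then $\int\Delta^2\,d\mu^{\otimes k}\le(4/c_0)^k\,k!\,M^{-k}$.*

*Proof.* Consider the symmetric function $\mathbb E_{\xi_0}F(\xi_0+\zeta_1+\dots+\zeta_{M+k})$ of $M+k$ independent draws from $\mu$. Let $F_k$ be the kernel of order $k$ in its Hoeffding (1948) decomposition. Orthogonality gives $\binom{M+k}{k}\|F_k\|_2^2\le1$.

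The function $\mathbb EF(\xi+y_1+\dots+y_k)$ differs from $F_k$ by terms that each omit an argument, and the alternating sum annihilates such terms. Thus $\Delta$ is a signed sum of $2^k$ copies of $F_k$, with some arguments set to $\emptyset$. Each copy has norm at most $c_0^{-k/2}\|F_k\|_2$. ∎

**Step 4: replacing one segment.** The shuffled matrix is a randomization of its multiset of columns. It suffices to compare the expectations of a function $F$ of this multiset with $|F|\le1$. Extend $F$ by zero to all other finite multisets.

Change the segments one at a time from their law under $\mathbb P_0$ to their law under $\mathbb P_o$. At a given step, condition on the retained positions of the current segment, and let $\xi$ be the sum of all other segments. For columns $z_1,\dots,z_r$, define

$$
G(z_1,\dots,z_r)=\sum_{J\subset\{1,\dots,r\}}(-1)^{r-|J|}\,\mathbb EF(\xi+\{z_j:j\in J\}).
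$$

By Möbius inversion, the expectation of $F$ given the current segment is the sum of $G$ over all subsets of its columns. By (a) and (b), the replacement changes $\mathbb EF$ by at most

$$
\sum_{U:\,Q_U\ne P_U}C^{|U|}\int|G|\,dP_U^{\otimes n}, \tag{S.5}
$$

where $U$ ranges over subsets of the segment.

At least half of the other slots have a common law $\mu$. Lemma 3 therefore applies with $M=p^{1-o(1)}$ and $c_0=(1-\eta)^b$.

Let $\pi$ be a layout whose parts $C_1,\dots,C_k$ each fit in a core. Expanding the alternating sum within each part gives

$$
G(z)=\sum_{\emptyset\ne C_j'\subset C_j,\ j\le k}\pm\,\Delta(z_{C_1'},\dots,z_{C_k'}).
$$

Under $P_\pi^{\otimes n}$ the arguments of $\Delta$ are independent, and each has law at most $C\mu$. This is because a core retains any prescribed subset with probability bounded below, and $P$ and $Q$ are comparable on a core. Lemma 3 gives

$$
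\int G^2\,dP_\pi^{\otimes n}\le C^r\,r!\,M^{-|\pi|}. \tag{S.6}
$$

**Step 5: summation.** Suppose first that $r\le r_0$. Every narrow layout satisfies (S.6). Put $\mathcal N=\sum_\pi p^{|\pi|}P_\pi^{\otimes n}$, summed over narrow layouts up to translations. Then $\sum_zG(z)^2\mathcal N(z)\le p^{o(1)}$.

The function $\mathcal N$ is at least every weighted geometric mean of its terms. The Cauchy–Schwarz inequality and (2) therefore give

$$
\int|G|\,dP_U^{\otimes n}
\le p^{o(1)}\Big\{\sum_z\frac{P_U^{\otimes n}(z)^2}{\mathcal N(z)}\Big\}^{1/2}
\le p^{-1+e_U(\kappa)/2+o(1)}.
$$

The error is uniform in $U$, since the logarithm in (2) is bounded for $r\le r_0$.

Suppose next that $r_0<r\le\ell$, and put $W=dP_U^{\otimes n}/d\nu^{nr}$. Use Hölder's inequality, the bound $|G|\le2^r$, (S.6) for the singletons, and (S.2). Uniformly in $r$,

$$
\int|G|\,dP_U^{\otimes n}
\le2^r\Big(\int G^2d\nu^{nr}\Big)^{\frac{s}{1+s}}\Big(\int W^{1+s}d\nu^{nr}\Big)^{\frac1{1+s}}
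\le p^{-r\{s\delta/2-o(1)\}}.
$$

All segments together contain at most $p\ell^r$ subsets of size $r$. Summing (S.5) over the segments bounds the total change, for large $p$, by

$$
p^{\bar e/2+o(1)}+p\sum_{r>r_0}p^{-rs\delta/3}.
$$

This tends to zero, uniformly in $F$, by (S.4) and the choice of $r_0$. ∎

### S.4 Proof of Theorem 1(ii)

Label the columns by their original positions, and put $\ell=\lceil\log^2p\rceil$. Split any set of positions into *components* at its gaps larger than $\ell$. By (S.1), the components of a set of bounded size are independent up to an error smaller than every power of $p$. We call such errors negligible.

Call two $r$-tuples $T,T'$ *close* if every component of $T\cup T'$ meets both. Each tuple is close to at most $(C\ell)^r$ tuples.

Assume that the panel contains no outlier. If $T,T'$ are not close, some component lies in one of them, say $T$, and misses the other. There are two cases.

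- If the component is all of $T$, the columns at $T$ and at $T'$ are independent up to negligible error.
- Otherwise it corresponds to a nonempty proper subset $B$. Exchanging rows $k_B$ and $l_B$ on the component preserves the joint law up to negligible error. It reverses the sign of $h(T)$ and leaves $h(T')$ unchanged. So $\mathbb Eh(T)h(T')$ and $\mathbb Eh(T)$ are negligible.

Write $Z=\sum_{T\in\mathcal T_V}h(T)$.

**Non-outliers.** If row $i$ is also a non-outlier, then $\mathbb Eh(T)=0$. Conditionally on the deletions and on the rows that determine $\mathcal T_V$, the two cases give

$$
\mathbb EZ^2\le(C\ell)^r|\mathcal T_V|+o(1).
$$

There are $n^{O(1)}$ choices of the row, order, words and $V$. By Chebyshev's inequality and a union bound, all these ratios (1) are at most $e^{\sqrt n}$ with probability tending to one. For large $n$, every non-outlier has one direction in which its panels avoid row $o$. This proves both claims about non-outliers.

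**The outlier.** Let $i=o$, and fix either direction. Since $\kappa>\kappa^*$ and $e_U$ is nondecreasing, there is $U$ with $Q_U\ne P_U$ and $e:=e_U(\kappa)>0$. Assume that $\bar r\ge r=|U|$.

For a tuple $U'$, the mean of $h(U')$ is

$$
m(U')=\{Q_{U'}(u)-P_{U'}(u)\}\prod_B\Big\{P_{U'}^{\otimes2}(u_B,v_B)-P_{U'}^{\otimes2}\big((u_B,v_B)^B\big)\Big\}.
$$

The law $P_U$ does not factorize across any $B$, since otherwise (2) would give $e\le0$. The factor for $B$ is a $2\times2$ minor of the joint probability table of the letters in $B$ and those outside $B$. We can therefore choose the words so that $m(U)\ne0$.

Choose $\varepsilon>0$ with $\kappa\varepsilon<e/4$. Choose $d$, at least as large as the gaps of $U$, so that the mixing error in (S.1) is at most $\varepsilon$. Let $\mathcal U$ be the finite set of $r$-tuples, up to translation, that have gaps at most $d$ and $m(U')\ne0$.

Put $a(V)=1-\kappa D(V\|P_U)$. The set of laws $V$ with $2a(V)-\Phi(V)>e/2$ is open and nonempty. For two distinct laws $P_{U'}$, the difference of the values $D(V\|P_{U'})$ is a nonzero affine function of $V$. Choose $V$ in this open set so that distinct laws $P_{U'}$, $U'\in\mathcal U$, give distinct values. Use possible empirical laws $V_n\to V$ in (1), and write $a=a(V)$ and $\Phi=\Phi(V)$. Since $a\le\Phi$, we have $\Phi>0$.

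There are $p^{k+o(1)}$ tuples with $k$ components. The method of types and the two cases above give

$$
\mathbb E|\mathcal T_{V_n}|\le p^{\Phi+o(1)},
\qquad
\operatorname{Var}Z\le(C\ell)^r\,\mathbb E|\mathcal T_{V_n}|+o(1)\le p^{\Phi+o(1)}. \tag{S.7}
$$

Tuples with several components contribute negligibly to $\mathbb EZ$. The translates of a one-component tuple $U'$ contribute

$$
(1+o(1))\,\eta^rp\,m(U')\,q(U'),
$$

where $q(U')$ is the probability of the empirical law $V_n$ under $P_{U'}$.

If $U'$ has a gap larger than $d$, comparison with a two-part layout gives $q(U')\le p^{\Phi-2+\kappa\varepsilon+o(1)}$. Since $q\le\sqrt q$, all such tuples together contribute at most $p^{\Phi/2+e/8+o(1)}$.

Within $\mathcal U$, the tuples that minimize $D(V\|P_{U'})$ dominate the others by a power of $p$. They share one law under $P$, and hence one law under $Q$ by (C3). Their values of $m$ are equal, so they do not cancel. As $U\in\mathcal U$,

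$$
|\mathbb EZ|\ge p^{a-o(1)}\ge p^{\Phi/2+e/4-o(1)}.
$$

By (S.7) and the Chebyshev and Markov inequalities, (1) exceeds $p^{e/5}$ with probability tending to one. This is eventually larger than $\exp(\sqrt n)$, and the argument applies to both directions. ∎

### S.5 Proof of Theorem 2(i)

We add extra outlier rows and then use the chain rule, as in the area theorems of coding theory. It suffices to treat $\eta=1$, since we can delete the same random columns from both coupled matrices.

Choose $\beta>0$ with $\kappa R+\beta R(Q)<1$. Take the $n-1$ non-outliers and $M=\lfloor\beta\log p\rfloor$ independent rows from $Q$, making $N$ rows in all. Shuffle their columns by a uniform permutation $\sigma$, and call the result $\mathbf Y$. Let $R_i$ be $R(P)$ or $R(Q)$, according to the law of row $i$.

Before shuffling, row $i$ has relative entropy at most $pR_i$ from $\nu^p$. Hence

$$
\mathcal D:=D\big(\operatorname{law}(\mathbf Y)\,\|\,\nu^{Np}\big)\le p\sum_iR_i-\log p!+H(\sigma\mid\mathbf Y). \tag{S.8}
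$$

Fix $\varepsilon>0$. For each of the two laws, choose a conditional density $g_i(x_0\mid x_{-m},\dots,x_{-1})$ with respect to $\nu$ such that $\mathbb E\log g_i\ge R_i-\varepsilon$. By quantizing and mixing with the constant density, we can take it to be positive and to depend only on finitely quantized values. Put

$$
W_k(a)=\prod_ig_i(x_{i,a}\mid x_{i,k-m},\dots,x_{i,k-1}),
$$

using the original positions.

Given $\mathbf Y$ and the locations of columns $1,\dots,k-1$, guess the location of column $k$ with probabilities proportional to $W_k$. For $k>m$, the conditional entropy of this location is at most

$$
\mathbb E\log\sum_{a\ge k}W_k(a)-\sum_i(R_i-\varepsilon).
$$

By mixing, there is a fixed $d$ such that $\mathbb EW_k(a)\le e^{\varepsilon N}$ for $a\ge k+d$. For $k\le a<k+d$, Gibbs' inequality gives $\mathbb E\log W_k(a)\le\sum_iR_i<\log p$, and the variance of $\log W_k(a)$ is $O(N)$. Thus

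$$
\mathbb E\log\sum_{a\ge k}W_k(a)\le\log p+\varepsilon N+O(\sqrt N).
$$

Summing over $k$ in (S.8) gives $\mathcal D\le2\varepsilon Np+o(p\log p)$. Since $\varepsilon$ is arbitrary, $\mathcal D=o(p\log p)$.

Consider the conditional law of one shuffled $Q$-row given the shuffled non-outliers. By the chain rule and convexity, its expected relative entropy from $\nu^p$ is at most $\mathcal D/M=o(p)$.

Marton's (1986) inequality states that any law $\mu$ can be coupled with $\nu^p$ at expected Hamming distance at most $\{pD(\mu\|\nu^p)/2\}^{1/2}$. Apply it conditionally on the shuffled non-outliers. Repeat the argument with $P$ in place of $Q$, and join the two couplings along their common $\nu^p$ row. This gives the required coupling.

Stable statistics change by $o(1)$ in probability under this coupling. Under $\mathbb P_0$, symmetry bounds the probability that $t_o$ is the strict maximum by $1/n$. The last claim follows. ∎

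### S.6 Proof of Theorem 2(ii)

Choose $\lambda\in(1/R,\kappa)$. Avoid the countably many values for which $\lambda I(\mathcal Q)=|\mathcal Q|-1$ for some quantizer, finite set and nontrivial partition. Choose a quantizer that distinguishes $P$ from $Q$ and satisfies Lemma 2. Fix $L$ for now.

**Step 1: empirical cohesion.** Choose $\varepsilon>0$ with $\kappa(1/\lambda-2\varepsilon)>1$. There is $d$ with the following property. Suppose that $|S|\le L$ and that $S$ splits at its gaps larger than $d$ into a partition $\mathcal Q$ with $k\ge2$ parts. Then, for every law $V$,

$$
I_V(\mathcal Q)\ge(k-1)(1/\lambda-\varepsilon)
\quad\Longrightarrow\quad
D(V\|P_S)\ge(k-1)(1/\lambda-2\varepsilon).
$$

Indeed, as $d\to\infty$, the laws $P_S$ approach the set of product laws, for which $D(V\|\cdot)\ge I_V(\mathcal Q)$. Compactness and lower semicontinuity give the implication.

Such a set is not cohesive. The outlier changes empirical entropies by $o(1)$. By the method of types, the set is therefore empirically cohesive with probability at most $p^{-(k-1)(1+c)}$. There are $O(p^k)$ such sets.

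Each of the $O(p)$ remaining sets is misclassified with probability $o(1)$. Hence the expected number of positions lying in a misclassified set is $o(p)$.

**Step 2: limits of the counts.** Each hypergraph has finitely many injections $\varphi$ into $\mathbb Z$ that send vertex $1$ to $0$ and send edges to cohesive sets. Take $K$ large enough that all their translates can have weight one. By Step 1, misclassified sets then change the capped counts by $o(1)$ in probability, uniformly over the rows.

Two independent $\rho$-mixing rows, together with the deletion indicators, form a $\rho$-mixing sequence by the Csáki–Fischer theorem (see Bradley, 2005). Centered sums $S_N$ of a bounded local function therefore satisfy $\|S_{2N}\|_2\le\sqrt3\,\|S_N\|_2+C$. Their averages have variance $O(p^{-c})$, which permits a union bound over all pairs of rows.

Uniformly in $i\ne k$, each coordinate of $\mathbf f_{ik}$ thus converges in probability to

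$$
\eta^{l-1}\sum_\varphi P^{(i)}_\varphi(u)\,P^{(k)}_\varphi(v),
$$

where $P^{(i)}$ is the law of row $i$. Let $\gamma$ be the distance between the limit vectors for $(Q,P)$ and $(P,P)$. Then $\delta_{ij}\to\gamma$ if exactly one of $i,j$ is $o$, and $\delta_{ij}\to0$ otherwise. It follows that $t_o^{\rm(M)}\to\gamma$ and that the non-outlier statistics tend to zero uniformly. The same argument gives the claim under $\mathbb P_0$.

**Step 3: positivity of the margin.** We use the rigidity of connected Cayley graphs of $\mathbb Z$ (compare Möller and Seifter, 1998). Let $\varphi$ be an injective homomorphism of $\mathcal G$ into itself with $\varphi(0)=0$. It maps the neighbors of each $x$ onto those of $\varphi(x)$, so it is harmonic on $\mathcal G$.

The function $\varphi(x+1)-\varphi(x)$ is then bounded and harmonic. Such functions on a connected Cayley graph of an abelian group are constant (Choquet and Deny, 1960). As $\varphi$ permutes the neighbors of $0$, it is the identity or the reflection.

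Distinct ergodic laws are mutually singular. So there is a symmetric interval $W$ on which $Q_W\le2P_W$ fails. By compactness, there is a ball of $\mathcal G$ around $0$, containing $W$, such that every injective homomorphism from the ball into $\mathcal G$ fixing $0$ is the identity or the reflection on $W$.

Take the hypergraph of all cohesive sets of size at most $m$ that meet this ball, with $0$ as its first vertex. Let $L$ be at least its number of vertices. If $\gamma=0$, summing over the letters outside $W$ gives

$$
\alpha\,(Q_W-P_W)\otimes P_W+\alpha'\,(Q_W^--P_W^-)\otimes P_W^-=0.
$$

Here the superscript denotes reversal, $\alpha\ge1$ and $\alpha'\ge0$. Taking $\ell^1$ norms gives $\alpha=\alpha'$. Equality of the tensors then gives $P_W=P_W^-$ and $Q_W+Q_W^-=2P_W$. This contradicts the choice of $W$, so $\gamma>0$. ∎

### S.7 Proof of Corollary 1

Adjacent features are dependent because $R>0$, so $P$ satisfies (C1). The first claim follows from Theorem 2(ii).

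For the second claim, fix $r\ge3$. Use a stationary aperiodic finite-state renewal process to mark disjoint, nonadjacent windows of length $r$. Let $k(\cdot,\cdot)$ be the transition matrix of $P$, and choose $f\ne0$ with $\sum_xf(x)=0$.

Run the chain $P$, except across a marked window. There, starting from the letter $a$, give the next $r+1$ letters $(x_1,\dots,x_r,b)$ probability

$$
k(a,x_1)k(x_1,x_2)\cdots k(x_r,b)+\varepsilon\prod_{j=1}^rf(x_j).
$$

For small $\varepsilon>0$, this defines a law $Q$ satisfying (C2). Summing over any one $x_j$ removes the perturbation. Thus $Q$ agrees with $P$ on all tuples of size less than $r$, and it differs on $r$ consecutive features.

Apply Lemma 1(iii) at a value between $\kappa$ and $1/R$. It gives $\kappa^*>\kappa$ for large $r$, and Theorem 1(i) completes the proof. ∎
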